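# Multiply Robust Regression with Bounded Coefficients Can Need Exponentially Many Pooled Base Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiply robust method of Wilkins-Reeves et al. (2024) trains $M$ base models on pools of segments, combines them linearly within each segment, and refines the result. We study how accurate the linear combination can become under the best possible pooling. We consider squared loss, coefficients of magnitude at most $M$, and base models that equal the pooled regression function on the pooled support and vanish elsewhere. Suppose the segment regression functions are bounded linear functions of an unknown feature map of dimension $k\ge3$, so that $k$ ideal base models would be exact. When covariate distributions may differ arbitrarily across segments, we prove that the worst-case error lies between $ck^{-4}M^{-42/(k-2)}$ and $25M^{-2/k}$. The upper bound uses only each segment's own cluster model, so linear combination improves the exponent by at most a constant factor. We also construct an explicit population of rank at most $k$ in which any $2^{ck}$ pooled base models leave 90% of the signal unexplained.

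## 1. Introduction

A prediction system often serves many segments, such as countries or device types, and maintaining a separate model for each can be impractical. Wilkins-Reeves et al. (2024) address this with a multiply robust estimator (MR). It clusters the segments and trains one base model on the pooled data of each cluster. Stage 1 fits a linear combination of these models to each segment, and stage 2 refines it using importance weights. No relationship between the segment distributions is assumed.

The generalization bound for MR depends on the distance from the stage 1 combination to the segment's target model. That distance is left unquantified. One might hope that it is small whenever the segment models span a space of low dimension $k$. Indeed, when all segments share a covariate distribution, $k$ well-chosen pools give zero error.

We show that this fails when the covariate distributions differ, and that no clustering algorithm repairs it. All of our results concern squared loss and coefficients bounded in magnitude by $M$, which includes the default unit ball of MR. The base learner has unlimited data but does not extrapolate outside the support of its pool. Pools may overlap, may be reweighted, and may be chosen with full knowledge of the population.

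We make three contributions.

- **Worst-case rate.** For bounded populations of rank $k\ge3$, the best stage 1 error is between $ck^{-4}M^{-42/(k-2)}$ and $25M^{-2/k}$. Thus $(1/\varepsilon)^{\Theta(k)}$ pooled models are necessary and sufficient for error $\varepsilon\le c'k^{-8}$. Without a rank restriction, the error decays only polylogarithmically in $M$.
- **An explicit example.** We give a population of rank at most $k$, with noiseless labels in $\{-1,0,1\}$, on which $2^{ck}$ pooled models improve on the zero predictor by at most 10%. This holds without distribution shift and under a family of local shifts.
- **A connection to communication complexity.** We derive both lower bounds from rectangle inequalities. For the first, we prove such an inequality for real inner products with an arbitrarily small gap.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the construction, Section 5 states the results, and Section 6 lists open questions. Proofs are in Appendix A.

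## 2. Related Work

The question comes from multi-source learning, and the tools come mostly from communication complexity.

**Combining models across domains.** Mansour et al. (2008) show that convex combinations of source predictors can fail on a mixture of the sources. In their example, one model trained on the mixture would succeed. Mansour et al. (2021) train models on an exponentially large cover of the source mixtures, then select or ensemble them. Their lower bound concerns the number of target labels rather than the number of models. Clustering for personalization is studied by Mansour et al. (2020). Marfoq et al. (2021) justify linear combinations of jointly learned components when the covariate marginals are identical. Ramchandran and Mukherjee (2026) compare pooling with ensembling when the marginals differ but the regression function is shared. We know of no earlier lower bound, valid for every choice of pools, on the number of pooled models needed for a low-rank population.

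**Rectangle inequalities.** Our explicit example uses the corruption lemma of Razborov (1992), in the form that Braun et al. (2015) developed for linear programming lower bounds. For inner products of unit vectors in dimension $k$, Chakrabarti and Regev (2012) prove an $\Omega(k)$ communication bound at a gap of order $k^{-1/2}$. Alon and Klartag (2017) determine sketch sizes at smaller gaps. We need a rectangle bound that strengthens as the gap shrinks, and we prove it in Lemma A.3.

That proof borrows the conditioning scheme of Barak et al. (2013), the idea of bounding information by discrepancy (Braverman and Weinstein, 2016), and the classical smoothing property of the Radon transform (Natterer, 1986). Interpolation at square nodes, used in Lemma A.1, comes from work on approximate inclusion–exclusion and approximate degree (Kahn et al., 1996; Špalek, 2008).

## 3. Problem Formulation

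Throughout, $c,c',C$ denote positive absolute constants, and $\log$ is the natural logarithm.

**Populations.** A population has a finite set $\mathcal S$ of $N$ equally sized segments and a countable covariate space $\mathcal X$. Segment $s$ has training covariate distribution $P_s$ and regression function $f_s$. The excess squared risk of a predictor $f$ is $\|f-f_s\|^2_{L^2(P_s)}$. Let $\mathcal P_k$ be the class of populations with

$$
f_s(x)=\langle\theta_s,\phi(x)\rangle,\qquad \theta_s,\phi(x)\in\mathbb R^k,\qquad \|\theta_s\|_2,\ \|\phi(x)\|_2\le1 .
$$

We impose no condition on $N$ or on the distributions $P_s$.

**Pooled base models.** Given a budget of $M\ge2$ models, a *pool* is a vector $\lambda\in(\{0\}\cup[1,2^M])^{\mathcal S}$. Its base model is

$$
h_\lambda(x)=\frac{\sum_s\lambda_sP_s(x)f_s(x)}{\sum_s\lambda_sP_s(x)},\qquad 0/0:=0 . \tag{1}
$$

This function minimizes the pooled squared risk over all predictors. It is also the large-sample limit of minimum-norm least squares on one-hot covariates. The base learner does not know $\phi$. The pools used by MR are the indicator vectors of the clusters and of the whole population.

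**Stage 1 error.** Write $\mathbf h=(h_{\lambda^1},\dots,h_{\lambda^M})$. We study

$$
\mathcal E_k(M)=\sup_{\mathcal P_k}\ \inf_{\lambda^1,\dots,\lambda^M}\ \frac1N\sum_{s\in\mathcal S}\ \inf_{\|\beta\|_\infty\le M}\|f_s-\beta^\top\mathbf h\|^2_{L^2(P_s)} .
$$

A lower bound on $\mathcal E_k(M)$ therefore applies however the pools and admissible coefficients are selected.

To see the difficulty, consider a point $x$ at which some segments have label 1 and others have label 0. If their pooled masses at $x$ are $\rho$ and $r$, the base model predicts $\rho/(\rho+r)$. This prediction depends on how often the segments visit $x$. The rank condition places no restriction on those frequencies.

## 4. Construction of Hard Populations

We start from a finite set $\mathcal B$ of *contexts*, a function $g:\mathcal S\times\mathcal B\to\mathbb R$, and two probability distributions $\mu_1,\mu_0$ on $\mathcal S\times\mathcal B$ with uniform $\mathcal S$-marginals. We call segment $s$ *active* in context $b$ if $\mu_1(s,b)>0$, and *null* if $\mu_0(s,b)>0$. Up to a common sign, active segments will have label close to some $\gamma>0$, and null segments will have label close to zero.

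A covariate value consists of a context together with a random list of the segments that observe it. Active segments enter this list at a reduced rate $\rho$, which varies over a grid. Algorithm 1 gives the details.

> **Algorithm 1. Hard population**
>
> **Inputs:** $M\ge2$ and $(\mathcal S,\mathcal B,\mu_1,\mu_0,g)$.
>
> **Step 1.** Set $\delta=10^{-3}$ and $d=\lceil\log_2(3M^2/\delta)\rceil$. For $1\le j\le d$, set $\rho_j=j^2/(48d^2)$ and $\alpha_j=\delta/j^2$. Also set
> $$\rho_0=\delta\rho_1,\quad \alpha_0=1-\sum_{j=1}^d\alpha_j,\quad \bar\rho=\Big(\sum_{j=0}^d\frac{\alpha_j}{\rho_j}\Big)^{-1},\quad \Lambda=\frac{M^2}{\delta^2\rho_0}.$$
>
> **Step 2.** Let $\nu$ be the $\mathcal B$-marginal of $(\mu_0+\mu_1)/2$. For $\nu(b)>0$, define the measures $\pi_i(s\mid b)=\mu_i(s,b)/\nu(b)$.
>
> **Step 3.** Define a distribution $\omega$ on points $x=(j,b,\sigma,\Phi)$ as follows. Independently draw $j\in\{0,\dots,d\}$ with probability $\bar\rho\alpha_j/\rho_j$, a context $b\sim\nu$, and a uniform sign $\sigma$. Then draw independent counts
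> $$\Phi_s\sim\mathrm{Poisson}\big(\Lambda[\rho_j\pi_1(s\mid b)+\pi_0(s\mid b)]\big),\qquad s\in\mathcal S.$$
>
> **Output:** The population with noiseless labels $Y=f_s(X)$, where
> $$P_s(x)=\frac{N\,\Phi_s\,\omega(x)}{\Lambda(1+\bar\rho)},\qquad f_s(x)=\sigma g(s,b).$$

Each $P_s$ is a probability distribution because $\mathbb E_\omega\Phi_s=\Lambda(1+\bar\rho)/N$. The functions $f_s$ span a space of dimension at most the rank of the matrix $g$.

The idea of the proof is as follows. A pool essentially predicts the share of active segments in its part of the list. A small pool rarely appears on the list. In most contexts, a large pool cannot contain many active segments without containing many null ones. In both cases, the expected share is a bounded analytic function of $\rho$ that vanishes at zero. A bounded combination of such functions cannot stay near a nonzero constant over the whole grid.

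## 5. Theoretical Analysis

We first state the conditions that make Algorithm 1 work. Below, $c_0\in(0,1]$ is a sufficiently small absolute constant.

**Assumption 5.1 (Hard input).** For some $\gamma>0$:

1. $|g-\gamma|\le\gamma\delta/M^2$ on the support of $\mu_1$, and $|g|\le\gamma\delta/M^2$ on the support of $\mu_0$.
2. For all $T\subseteq\mathcal S$ and $\Omega\subseteq\mathcal B$,
$$\mu_0(T\times\Omega)\ge\tfrac14\mu_1(T\times\Omega)-c_0M^{-5}.$$

The first condition makes the two supports disjoint. The second is known as a rectangle, or corruption, inequality.

**Proposition 5.2 (From rectangles to pools).** *Suppose Assumption 5.1 holds. In the population of Algorithm 1, let $V_s$ be the event that $s$ is active in the context of $X$. Then $P_s(V_s)=p$ for every $s$, where $c/\log^2M\le p\le1/2$. For any $M$ pools and any coefficients with $\|\beta_s\|_\infty\le M$,*

$$
\frac1N\sum_s\mathbb E_{P_s}\big[(f_s-\beta_s^\top\mathbf h)^2\mid V_s\big]\ge0.9\,\gamma^2 .
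$$

An input built from point–line incidences gives our main result.

**Theorem 5.3 (Worst-case stage 1 error).** *For all $k\ge3$ and $M\ge2$,*

$$
c\,k^{-4}M^{-42/(k-2)}\le\mathcal E_k(M)\le25\,M^{-2/k}, \tag{2}
$$

*and*

$$
\frac{c}{\log^4M}\le\sup_k\mathcal E_k(M)\le\frac{\pi}{\log_2M}. \tag{3}
$$

*Both upper bounds are achieved by partitioning the segments and giving each segment the model of its own cluster.*

With $c$ as in (2), let $\varepsilon\le c^2k^{-8}$. The least $M$ with $\mathcal E_k(M)\le\varepsilon$ then lies between $\varepsilon^{-(k-2)/84}$ and $\lceil(25/\varepsilon)^{k/2}\rceil$.

An input built from set disjointness gives an example with exact three-valued labels.

**Theorem 5.4 (Explicit example).** *Let $k\equiv3\pmod4$ be sufficiently large and let $M=\lfloor2^{ck}\rfloor$. There is a population with at most $2^k$ segments and the following properties.*

1. *The regression functions span a space of dimension at most $k$. Labels are noiseless and lie in $\{-1,0,1\}$, and $P_s(Y\ne0)=p\in[c'/k^2,1/2]$ for every $s$.*
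2. *For $q\in(0,1]$, define test distributions $Q_s=qP_s(\cdot\mid Y\ne0)+(1-q)P_s(\cdot\mid Y=0)$. For any $M$ pools and any coefficients with $\|\beta_s\|_\infty\le M$,*
$$\frac1N\sum_s\mathbb E_{Q_s}\big(Y-\beta_s^\top\mathbf h(X)\big)^2\ge0.9\,q .$$

The zero predictor has risk $q$, and the choice $q=p$ gives no shift. Within a segment, the importance weight is a function of $Y$ and also a function of $X$. Each $Q_s$ is therefore both a local label shift and a local covariate shift, with weights at most $Ck^2$.

**Remark 5.5 (Comparison with unrestricted base models).** In $\mathcal P_k$, the $k$ coordinates of $\phi$ give zero error with $\beta_s=\theta_s$ in the unit ball.

For arbitrary $k$, take independent standard Gaussian vectors $G_m$. The estimate $M^{-1}\sum_m\langle G_m,\theta_s\rangle\langle G_m,\phi(x)\rangle$ is unbiased for $f_s(x)$ and has variance at most $2/M$. Some realization thus has average error at most $2/M$, and rescaling the base models puts the coefficients in the unit ball. The slow rates in (2) and (3) are therefore a cost of training by pooling.

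**Remark 5.6 (Comparison with a shared covariate distribution).** If all $P_s$ coincide, a singleton pool returns $f_s$ almost everywhere. Choose a basis of maximal volume among the $\theta_s$. By Cramer's rule, every $\theta_s$ has coefficients in $[-1,1]$ in this basis, which is a barycentric spanner (Awerbuch and Kleinberg, 2008). Hence $k$ pools give zero error.

**Remark 5.7 (Consequence for the MR bound).** Theorem 5.3 of Wilkins-Reeves et al. (2024) uses a radius $\nu'$ that is at least the RKHS distance between the population stage 1 predictor and the target minimizer. Suppose the kernel is bounded by one, there is no shift, and the target class contains $f_s$. The RKHS norm then dominates the $L^2(P_s)$ norm. On our hard populations, the segment average of $\nu'^2$ therefore obeys the lower bounds in (2) and (3), for every clustering with base models (1) and the default coefficient set.

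**Remark 5.8 (Stage 2).** With the kernel $\mathbf 1\{x=x'\}$, stage 2 changes the predictor only at the $n$ tuning points of a segment. Split every covariate value in Theorem 5.4 into $10n$ equally likely copies. Base models are constant across copies, so changing $n$ points leaves at least nine tenths of the stage 1 risk. The full two-stage estimator then has average test risk at least $0.81q$, whatever importance weights it uses. We make no such claim for other kernels.

**Remark 5.9 (Values outside the pooled support).** The value zero in (1) may be replaced in our lower bounds by any bounded values that do not depend on $\sigma$. The proof uses only conditional expectations of $\sigma h_\lambda(X)$, to which such values contribute nothing. Some restriction of this kind is necessary, since perfect extrapolation from singleton pools would restore the argument of Remark 5.6.

## 6. Conclusion and Future Work

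Low-rank structure across segments does not ensure that a small collection of pooled models is useful. For squared loss, bounded coefficients and the base models (1), the worst-case number of models is exponential in the rank, just as it is when each segment uses only its own cluster model. This gives a reason to learn base models jointly, a direction suggested by Wilkins-Reeves et al. (2024).

We have not determined the constant in the exponent of (2) or the power of the logarithm in (3). Our lower bounds also leave open unbounded coefficients, cross-entropy loss, and pooling weights that depend on individual observations. Finally, our hard populations have very different covariate supports across segments. It would be useful to know how the answer changes under quantitative overlap conditions.

## A. Proofs of the Main Results and Supporting Lemmas

We prove three lemmas, then Proposition 5.2, and finally the two theorems.

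### A.1 Supporting Lemmas

**Lemma A.1 (Extrapolation toward zero).** *For the grid of Algorithm 1, there are real numbers $\ell_1,\dots,\ell_d$ with $|\ell_j|\le2\delta/j^2$ and the following property. If $F$ is entire, $F(0)=0$, and $|F(z)|\le K$ for $|z|\le1/16$, then*

$$
\Big|F(\rho_0)-\sum_{j=1}^d\ell_jF(\rho_j)\Big|\le K2^{-d}.
$$

*Proof.* Interpolate $F$ at $0,\rho_1,\dots,\rho_d$ and evaluate the interpolant at $\rho_0$. The node $0$ contributes nothing. The Lagrange coefficient of $\rho_j$ satisfies

$$
|\ell_j|=\frac\delta{j^2}\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{|\delta-i^2|}{|j^2-i^2|}
\le\frac\delta{j^2}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2\delta}{j^2}.
$$

Let $w(z)=z\prod_{j=1}^d(z-\rho_j)$. Hermite's formula expresses the interpolation error as

$$
\frac1{2\pi i}\oint_{|z|=1/16}\frac{w(\rho_0)}{w(z)}\,\frac{F(z)}{z-\rho_0}\,dz .
$$

The nodes and $\rho_0$ lie in $[0,1/48]$. On the contour we therefore have $|w(\rho_0)/w(z)|\le2^{-d-1}$ and $|z-\rho_0|\ge1/24$. The error is at most $\frac32K2^{-d-1}$. ∎

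The next lemma compares point–line incidences with incidences displaced by $\Delta\in(0,1]$. Let $u\ge0$ be a bounded measurable function of a point $(y,z)\in[0,1]^2$, extended by zero. Let $v\ge0$ be a bounded measurable function of a slope and intercept $(a,t)\in[0,1]\times\mathbb R$. Define

$$
[u,v]_\Delta=\int_{[0,1]^3}u(y,z)\,v(a,z-ay-\Delta)\,dy\,dz\,da,
$$

$$
U(a,t)=\int_0^1u(y,t+ay)\,dy,\qquad V(y,z)=\int_0^1v(a,z-ay)\,da .
$$

With $\Delta=0$ in the first formula, we have $[u,v]_0=\int uV=\int vU$. On incident pairs, meaning $t=z-ay$, put $L=\log\frac{uv}{UV}$. This is finite almost everywhere on $\{uv>0\}$.

**Lemma A.2 (One point and one line).** *For every $w>0$,*

$$
[u,v]_\Delta\ge\big(1-\sqrt{4\pi\Delta}\,e^{w/2}\big)[u,v]_0-\frac1w\int uv|L| ,
$$

*where the last integral is over incident pairs, with measure $dy\,dz\,da$.*

*Proof.* Take Fourier transforms in the second variable. Then

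$$
\widehat U(a,\xi)=\int_0^1e^{2\pi i\xi ay}\,\widehat u(y,\xi)\,dy .
$$

Extending the range of $a$ to $\mathbb R$ and applying Plancherel's identity gives

$$
\int_0^1|\widehat U(a,\xi)|^2\,da\le|\xi|^{-1}\int_0^1|\widehat u(y,\xi)|^2\,dy .
$$

Since $|e^{2\pi i\xi\Delta}-1|^2\le4\pi|\xi|\Delta$, we obtain $\|U(\cdot,\cdot+\Delta)-U\|_2\le\sqrt{4\pi\Delta}\,\|u\|_2$. Also $[u,v]_\Delta=\int U(a,t+\Delta)v(a,t)\,da\,dt$. Hence, for square-integrable $v$,

$$
\big|[u,v]_\Delta-[u,v]_0\big|\le\sqrt{4\pi\Delta}\,\|u\|_2\|v\|_2 . \tag{4}
$$

Partition $\mathbb R$ into consecutive intervals $I_j$ of length $w$, with a uniformly random offset. Let

$$
u^{(j)}=u\,\mathbf 1\{\log(u/V)\in I_j\},\qquad v^{(j)}=v\,\mathbf 1\{\log(U/v)\in I_j\},
$$

where an indicator is zero if its logarithm is infinite or undefined. These functions are bounded and have bounded support.

On an incident pair, the two logarithms differ by $L$. They fall in different intervals with probability at most $|L|/w$. We can therefore fix an offset for which

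$$
\sum_j[u^{(j)},v^{(j)}]_0\ge[u,v]_0-\frac1w\int uv|L| .
$$

By construction,

$$
\|u^{(j)}\|_2^2\le e^{\sup I_j}\int u^{(j)}V,\qquad \|v^{(j)}\|_2^2\le e^{-\inf I_j}\int v^{(j)}U .
$$

Cauchy–Schwarz gives $\sum_j\|u^{(j)}\|_2\|v^{(j)}\|_2\le e^{w/2}[u,v]_0$. By nonnegativity, $[u,v]_\Delta\ge\sum_j[u^{(j)},v^{(j)}]_\Delta$. Applying (4) to each term completes the proof. ∎

We now take $n$ copies. Let $s=(s_1,\dots,s_n)$ with $s_i=(y_i,z_i)$, and let $b=(b_1,\dots,b_n)$ with $b_i=(a_i,t_i)$. Under $\mu_1$, all $y_i,z_i,a_i$ are independent and uniform on $[0,1]$, and $t_i=z_i-a_iy_i$. Let $\mu^{(i)}$ be the same distribution with the single intercept $t_i$ decreased by $\Delta$. Put $\mu_0=\frac1n\sum_i\mu^{(i)}$.

**Lemma A.3 (Rectangle inequality with a small gap).** *For every measurable rectangle $R=T\times\Omega$,*

$$
\mu_0(R)\ge\tfrac14\mu_1(R)-(10^5\Delta)^{n/4}.
$$

*Proof.* Let $Z=\mu_1(R)$. We may assume $Z\ge(10^5\Delta)^{n/4}$. Write $\mathbb E$ for expectation under $\mu_1$, and $\mathbb E^*$ for expectation under $\mu_1(\cdot\mid R)$. For $0\le i\le n$, define

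$$
u_i=\mu_1(s\in T\mid s_{\le i},b_{>i}),\qquad v_i=\mu_1(b\in\Omega\mid s_{\le i},b_{>i}).
$$

We define $v_i$ for every value of $b_{>i}$ by integrating over the slopes $a_{\le i}$.

*Reduction to one copy.* Fix $i\ge1$ and condition on $C_i=(s_{<i},b_{>i})$. Under both $\mu_1$ and $\mu^{(i)}$, the three groups $s_{>i}$, $b_{<i}$ and $(s_i,b_i)$ are conditionally independent. The two measures differ only in the distribution of the last group. Regard $u=u_i$ as a function of $s_i$, and $v=v_{i-1}$ as a function of $b_i$. The probability of $R$ given $(C_i,s_i,b_i)$ is $uv$, so

$$
Z=\mathbb E[u,v]_0,\qquad \mu^{(i)}(R)=\mathbb E[u,v]_\Delta .
$$

Let $\chi_i$ be the Lebesgue measure of $\{y\in[0,1]:t_i+a_iy\in[0,1]\}$. This is the density of $b_i$ under $\mu_1$. It is at most 1 and is supported in a set of area at most 2. In the notation of Lemma A.2, we have $U=\chi_iu_{i-1}$ and $V=v_i$. Thus $L$ equals

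$$
L_i=\log\frac{u_i}{\chi_iu_{i-1}}+\log\frac{v_{i-1}}{v_i}.
$$

Averaging Lemma A.2 over $C_i$ and $i$ yields

$$
\mu_0(R)\ge Z\Big(1-\sqrt{4\pi\Delta}\,e^{w/2}-\frac1{wn}\sum_i\mathbb E^*|L_i|\Big). \tag{5}
$$

*Bounding the logarithms.* We have

$$
\mathbb E^*\frac{u_{i-1}}{u_i}\le\frac{\mathbb E(u_{i-1}v_{i-1})}Z=1,\qquad
\mathbb E^*\frac{v_i}{v_{i-1}}\le\frac{\mathbb E(u_iv_i)}Z=1 .
$$

Since $\chi_i\le1$ and $\max(\log x,0)\le x/e$, the negative part of $L_i$ has $\mathbb E^*$-expectation at most $2/e$.

On $R$ we have $u_n=v_0=1$, so the sum telescopes:

$$
\sum_iL_i=\log\frac1{u_0\prod_i\chi_i}+\log\frac1{v_n}.
$$

Conditioning on $b$ and on $s$, respectively, gives

$$
\mathbb E^*\frac1{u_0\prod_i\chi_i}\le\frac1Z\,\mathbb E\prod_i\frac1{\chi_i}\le\frac{2^n}Z,\qquad
\mathbb E^*\frac1{v_n}\le\frac1Z .
$$

By Jensen's inequality,

$$
\frac1n\sum_i\mathbb E^*|L_i|\le\log2+\frac2n\log\frac1Z+\frac4e\le I:=3+\frac2n\log\frac1Z .
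$$

Take $w=2I$ in (5). Our assumption on $Z$ gives

$$
\sqrt{4\pi\Delta}\,e^I=e^3\sqrt{4\pi\Delta}\,Z^{-2/n}\le e^3\sqrt{4\pi/10^5}<\tfrac14 .
$$

Hence $\mu_0(R)\ge Z/4$. ∎

### A.2 Proof of Proposition 5.2

By scaling, assume $\gamma=1$. Fix the pools and the coefficients.

**Step 1: the distribution of an active observation.** Let $\mathbf e_s$ be the coordinate vector of segment $s$. Independent Poisson counts satisfy

$$
\mathbb E[\Phi_s\Psi(\Phi)]=\mathbb E[\Phi_s]\;\mathbb E[\Psi(\Phi+\mathbf e_s)] \tag{6}
$$

for bounded $\Psi$. From the definition of $P_s$, we get $P_s(V_s)=p=\bar\rho/(1+\bar\rho)$. The bounds on $p$ follow from $\rho_0\le\bar\rho\le1/48$ and $d=O(\log M)$.

Draw $s$ uniformly and then draw $X\sim P_s(\cdot\mid V_s)$. By (6), this is equivalent to the following experiment.

- Independently draw $(s,b)\sim\mu_1$, an index $j$ with probabilities $\alpha_j$, and a uniform sign $\sigma$.
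- Set $\Phi=\Phi'+\mathbf e_s$, where $\Phi'$ has the Poisson distribution in Step 3 of Algorithm 1.

**Step 2: the expected prediction of a pool.** For a pool $\lambda$, define its active share in context $b$ by

$$
r_\lambda(\Phi)=\frac{\sum_{t\text{ active}}\lambda_t\Phi_t}{\sum_t\lambda_t\Phi_t},\qquad 0/0:=0 .
$$

Formula (1) and the first part of Assumption 5.1 give $|\sigma h_\lambda(X)-r_\lambda(\Phi)|\le\delta/M^2$.

Let $W=\sum_t\lambda_t\Phi'_t$, and allow a general rate $\rho\ge0$ in place of $\rho_j$. Define

$$
H_\lambda(b,\rho)=\mathbb E\,r_\lambda(\Phi'),\qquad D_\lambda(s,b,\rho)=\mathbb E\frac{\lambda_s}{\lambda_s+W},
$$

where the last ratio is zero if $\lambda_s=0$. The function $D_\lambda$ is nonincreasing in $\rho$. Adding $\mathbf e_s$ changes the share by at most $\lambda_s/(\lambda_s+W)$. Therefore

$$
\big|\mathbb E[\sigma h_\lambda(X)\mid s,b,j]-H_\lambda(b,\rho_j)\big|\le\frac\delta{M^2}+D_\lambda(s,b,\rho_0). \tag{7}
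$$

Another application of (6) gives

$$
H_\lambda(b,\rho)=\Lambda\rho\sum_s\pi_1(s\mid b)D_\lambda(s,b,\rho). \tag{8}
$$

Since $H_\lambda\le1$, averaging (8) over $b\sim\nu$ shows that $\mathbb E_{\mu_1}D_\lambda(s,b,\rho_0)\le1/(\Lambda\rho_0)=\delta^2/M^2$. By Markov's inequality, with $\mu_1$-probability at least $1-\delta$,

$$
M\sum_{m=1}^MD_{\lambda^m}(s,b,\rho_0)\le\delta . \tag{9}
$$

**Step 3: excluding exceptional contexts.** Consider the $M(M+1)$ sets

$$
T_{m,i}=\{t:\lambda^m_t\ge2^i\},\qquad 1\le m\le M,\quad 0\le i\le M .
$$

Call $b$ *good* if each of these sets $T$ satisfies

$$
\pi_0(T\mid b)\ge\tfrac14\pi_1(T\mid b)-1/\Lambda . \tag{10}
$$

Let $\Omega$ be the set of contexts where (10) fails for one fixed $T$. Summing over $\Omega$ gives

$$
\mu_0(T\times\Omega)\le\tfrac14\mu_1(T\times\Omega)-\nu(\Omega)/\Lambda .
$$

Assumption 5.1 then implies $\nu(\Omega)\le c_0\Lambda M^{-5}$. The $\mathcal B$-marginal of $\mu_1$ is at most $2\nu$, so

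$$
\mu_1(b\text{ is not good})\le2M(M+1)\,c_0\Lambda M^{-5}.
$$

Since $\Lambda=O(M^2\log^2M)=O(M^3)$, this is at most $\delta$ for a sufficiently small absolute constant $c_0$.

**Step 4: an analytic bound.** Fix a good $b$ and a pool $\lambda=\lambda^m$. For $y\ge0$ and $i\in\{0,1\}$, put

$$
A_i(y)=\Lambda\sum_t\pi_i(t\mid b)\,(1-e^{-y\lambda_t}).
$$

Then $\mathbb Ee^{-yW}=e^{-\rho A_1(y)-A_0(y)}$. Using $1/a=\int_0^\infty e^{-ya}dy$ in (8), we obtain

$$
H_\lambda(b,\rho)=\rho\int_0^\infty A_1'(y)\,e^{-\rho A_1(y)-A_0(y)}\,dy . \tag{11}
$$

The function $A_1$ is bounded and nondecreasing. Hence (11) defines an entire function of $\rho$ that vanishes at zero.

Let $\psi(a)=1-e^{-ya}$, and round each nonzero $\lambda_t$ down to a power of two, $\tilde\lambda_t$. Zero weights remain zero. Monotonicity and concavity give $\psi(\tilde\lambda_t)\le\psi(\lambda_t)\le2\psi(\tilde\lambda_t)$. The function $t\mapsto\psi(\tilde\lambda_t)$ is a nonnegative combination of the indicators of $T_{m,0},\dots,T_{m,M}$, with coefficients summing to at most one. Thus (10) implies

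$$
A_0(y)\ge A_1(y)/8-1 .
$$

For complex $z$ with $|z|\le1/16$, formula (11) now yields

$$
|H_\lambda(b,z)|\le\frac e{16}\int_0^\infty A_1'(y)\,e^{-A_1(y)/16}\,dy\le e .
$$

**Step 5: the risk.** Fix $(s,b)$ such that $b$ is good and (9) holds. These pairs have $\mu_1$-probability at least $1-2\delta$. The function

$$
F(z)=\sum_m\beta_{s,m}H_{\lambda^m}(b,z)
$$

satisfies the hypotheses of Lemma A.1 with $K=eM^2$, and our choice of $d$ gives $K2^{-d}\le\delta$.

Define the conditional biases

$$
\epsilon_j=g(s,b)-\mathbb E[\sigma\beta_s^\top\mathbf h(X)\mid s,b,j].
$$

By (7), (9) and $|g(s,b)-1|\le\delta$, we have $|\epsilon_j-(1-F(\rho_j))|\le3\delta$. Since $\sum_j|\ell_j|\le4\delta$, Lemma A.1 gives

$$
\epsilon_0-\sum_{j=1}^d\ell_j\epsilon_j\ge(1-4\delta)-\delta-3\delta(1+4\delta)\ge1-9\delta .
$$

Moreover,

$$
\frac1{\alpha_0}+\sum_{j=1}^d\frac{\ell_j^2}{\alpha_j}\le\frac1{1-2\delta}+4\delta\sum_{j\ge1}\frac1{j^2}\le1+10\delta .
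$$

By Cauchy–Schwarz, $\sum_{j=0}^d\alpha_j\epsilon_j^2\ge(1-9\delta)^2/(1+10\delta)$. By Jensen's inequality, the mean squared error given $(s,b,j)$ is at least $\epsilon_j^2$. The average conditional risk is therefore at least

$$
(1-2\delta)\,\frac{(1-9\delta)^2}{1+10\delta}>0.9 . \qquad ∎
$$

### A.3 Proof of Theorem 5.3

**Lower bounds.** Put $n=k-2$ and $\Delta=10^{-5}(c_0M^{-5})^{4/n}$. Take $\mu_1,\mu_0$ from Lemma A.3, and define

$$
g(s,b)=\frac1{6n}\Big(\Delta-\sum_{i=1}^n(z_i-a_iy_i-t_i)\Big).
$$

Then $g=\gamma:=\Delta/(6n)$ under $\mu_1$, and $g=0$ under $\mu_0$. Under both measures, $s$ is uniform on $[0,1]^{2n}$ and $b$ lies in $([0,1]\times[-2,1])^n$.

On these boxes, $6n\,g$ is the inner product of the two vectors

$$
\Big(\sqrt n,\ y_1,\dots,y_n,\ \frac{\sum_iz_i}{\sqrt n}\Big),\qquad
\Big(\frac{\Delta+\sum_it_i}{\sqrt n},\ a_1,\dots,a_n,\ -\sqrt n\Big).
$$

Their squared norms are at most $3n$ and $11n$. Since $\sqrt{33}<6$, the function $g$ is an inner product of vectors in the unit ball of $\mathbb R^k$, one depending on $s$ and the other on $b$.

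Partition each box into small congruent cubes, and let $\mathcal S$ and $\mathcal B$ be the resulting finite sets of cubes. Push $\mu_1,\mu_0$ forward and evaluate $g$ at cube centers. The $\mathcal S$-marginals remain uniform. For sufficiently small cubes, uniform continuity gives the first part of Assumption 5.1. A rectangle of cubes is a measurable rectangle, so Lemma A.3 gives the second part.

The population of Algorithm 1 belongs to $\mathcal P_k$, with $\sigma$ absorbed into $\phi$. Proposition 5.2 yields

$$
\mathcal E_k(M)\ge0.9\,p\gamma^2\ge\frac{c\,M^{-40/n}}{n^2\log^2M}\ge c\,n^{-4}M^{-42/n}.
$$

Here we used $c_0^{8/n}\ge c_0^8$ and $\log M\le nM^{1/n}$. This proves the lower bound in (2). Taking $k=\lceil\log M\rceil+2$ proves the lower bound in (3).

**Upper bound in (2).** If $M^{1/k}<5$, use a single cluster. Its model has average error at most that of the zero predictor, which is at most $1\le25M^{-2/k}$.

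Otherwise, let $\varepsilon=2/(M^{1/k}-1)$. The unit ball can be covered by at most $(1+2/\varepsilon)^k=M$ balls of radius $\varepsilon$. Partition the segments so that the vectors $\theta_s$ of each cluster lie in one ball. On the support of $P_s$, the cluster model is at each point a convex combination of values within $2\varepsilon$ of $f_s(x)$. Its squared error is at most $4\varepsilon^2\le25M^{-2/k}$.

**Upper bound in (3).** We use a random-hyperplane sketch (Charikar, 2002). Append a coordinate to make every $\theta_s$ a unit vector, and append zero to $\phi$. Let $r=\lfloor\log_2M\rfloor$ and draw independent standard Gaussian vectors $G_1,\dots,G_r$. Cluster the segments by the signs of $\langle G_i,\theta_s\rangle$, which gives at most $M$ clusters. The predictor

$$
x\mapsto\frac{\sqrt{\pi/2}}r\sum_{i=1}^r\operatorname{sign}\langle G_i,\theta_s\rangle\,\langle G_i,\phi(x)\rangle
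$$

depends on $s$ only through its cluster. It is unbiased for $f_s(x)$ and has variance at most $\pi/(2r)$. Some realization therefore has average error at most $\pi/(2r)\le\pi/\log_2M$. The pooled model minimizes the total squared error in each cluster, so it does at least as well. ∎

### A.4 Proof of Theorem 5.4

Let $\mathcal S=\mathcal B$ be the family of subsets of $\{1,\dots,k\}$ of size $(k+1)/4$. Let $\mu_1$ be uniform on disjoint pairs, and let $\mu_0$ be uniform on pairs with exactly one common element. Both have uniform marginals.

We use Razborov's lemma in the following form (Braun et al., 2015, Lemma 4 with $\epsilon=1/2$). There is an absolute constant $c_1>0$ such that, for all sufficiently large $k\equiv3\pmod4$ and every rectangle $R$,

$$
\mu_0(R)\ge\tfrac12\mu_1(R)-2^{-c_1k}.
$$

Define

$$
g(s,b)=1-|s\cap b|=\sum_{i=1}^k\mathbf 1\{i\in s\}\Big(\frac4{k+1}-\mathbf 1\{i\in b\}\Big).
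$$

This matrix has rank at most $k$. It equals 1 on the support of $\mu_1$ and 0 on the support of $\mu_0$. For $M=\lfloor2^{c_1k/6}\rfloor$ and sufficiently large $k$, we have $2^{-c_1k}\le c_0M^{-5}$. Hence Assumption 5.1 holds with $\gamma=1$.

In the population of Algorithm 1, the labels lie in $\{-1,0,1\}$ almost surely, and $V_s$ is the event $\{Y\ne0\}$. Proposition 5.2 gives $c'/k^2\le p\le1/2$ and an average risk of at least $0.9$ conditional on this event. The test distribution $Q_s$ gives the event probability $q$ and preserves the conditional distribution on it. The average test risk is therefore at least $0.9q$. ∎
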